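# Tropical Balls in Phylogenetic Tree Space: Volume and Typical Tree Shape at the Star Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric on the space of phylogenetic trees gives rise to default probability distributions, such as the uniform distribution on a ball, and these implicitly favor some tree topologies over others. We study this preference in palm tree space, the space of all phylogenetic trees with $N$ leaves under the tropical metric. Our balls are centered at a star tree, and volume is Lebesgue measure in the edge lengths. As $N\to\infty$, we show that the unit ball has volume asymptotic to $\frac{512}{3}N^3N!\,(2\tau)^{-2N}$, where $\tau$ is the blow-up time of an explicit integral equation. In a uniformly random tree from the ball, the topology on any fixed number of leaves converges to the Yule–Harding distribution. Typical and longest paths have logarithmically many edges, with the Yule–Harding constants. This happens although the tree is far from every equidistant tree. The BHV metric, by contrast, gives uniform topologies with paths of order $\sqrt N$.

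**Keywords:** palm tree space; random tree metric; tropical ball; tropical metric; Yule–Harding distribution.

## 1 Introduction

Statistical inference on phylogenetic trees requires reference distributions, which serve as priors and as null models. For tree topologies there are two classical choices: the uniform distribution and the Yule–Harding distribution of a pure birth process (Harding, 1971; Aldous, 1996). They produce very different trees. With $N$ leaves, paths have on the order of $\sqrt N$ edges in the first model (Aldous, 1993) and $\log N$ edges in the second (Devroye, 1986).

A geometry on tree space supplies reference distributions of its own. In the space of Billera, Holmes, and Vogtmann (2001), known as *BHV space*, a ball around a star tree gives every topology the same weight. Monod et al. (2018) proposed an alternative, *palm tree space*, which is the tropical Grassmannian of Speyer and Sturmfels (2004) equipped with the tropical metric. They described its balls, showed that it supports probability measures, and called for explicit parametric distributions on it. This raises a basic question: how large is a ball in palm tree space, and what does a typical tree in it look like?

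The closest earlier work concerns other spaces. The space of equidistant trees is subdivided according to ranked trees (Ardila and Klivans, 2006; Gavryushkin and Drummond, 2016), which makes the question elementary there; see Example 3. Yoshida et al. (2022) developed a sampler for that space, and Barnhill et al. (2023) used balls in the ambient tropical projective torus to estimate volumes of tropical polytopes. Kozma et al. (2021) studied the volume and the typical element of the set of all metrics of bounded diameter. We know of no corresponding result for general tree metrics, where the ball meets different topologies in polytopes of different volumes.

In this paper, we answer the question as $N\to\infty$ for balls centered at a star tree, with volume measured in the edge lengths. We find the asymptotic volume, including its constant factor (Theorem 14). We then prove that a uniformly random tree in the ball has the following properties.

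- Its topology on any fixed number of leaves converges to the Yule–Harding distribution (Theorem 16).
- With probability tending to one, two given leaves are $(4+o(1))\log N$ edges apart, and the longest path has $(8.622\ldots+o(1))\log N$ edges (Theorem 18).
- Its distance from the equidistant trees is asymptotically at least half the radius (Proposition 19), so the Yule–Harding shape does not come from an approximate molecular clock.

The first two statements hold equally for every density that depends only on the tropical distance to a star tree.

Section 2 sets up the measures and the distributions to be compared. Section 3 reduces the volume to an integral equation and analyzes its singularity. Section 4 derives the shape of a typical tree, and Section 5 discusses implications and open questions.

## 2 Background and Motivation

In this section, we define the random tree under study and recall the Yule–Harding model. Logarithms are natural, and $C$ denotes a constant that may change from line to line.

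### 2.1 Palm Tree Space and Its Volume

Let $N\ge3$. Take an unrooted binary topology with leaves $[N]$. Give its internal edges nonnegative lengths $\ell_e$ and its external edges real lengths, and let $w_{ij}$ be the length of the path from $i$ to $j$. Adding $c\mathbf 1$ to $w$ adds $c/2$ to each external edge, so modulo $\mathbb R\mathbf 1$ we obtain exactly the classes of tree metrics. *Palm tree space* $\mathcal P_N$ is this set of classes with the metric
$$d_{\rm tr}(w,w')=\max_{i<j}(w_{ij}-w'_{ij})-\min_{i<j}(w_{ij}-w'_{ij}).$$
It has one cone of dimension $2N-4$ for each topology. A *star tree* has all internal lengths zero. We write $\mathcal U_N$ for the classes of equidistant trees, that is, of ultrametrics.

**Definition 1.** The measure $\operatorname{vol}$ on $\mathcal P_N$ is defined on each cone by
$$\prod_e d\ell_e=d\operatorname{vol}([w])\;d(\max w).$$
Let $B_N(r)=\{t\in\mathcal P_N:d_{\rm tr}(t,0)\le r\}$ and $v_N=\operatorname{vol}B_N(1)$. Let $T_N$ be the topology of a uniformly random element of $B_N(1)$.

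**Proposition 2.** *Let $s$ be a star tree and $f\ge0$ measurable. Then*
$$\int f(d_{\rm tr}(t,s))\,d\operatorname{vol}(t)=(2N-4)\,v_N\int_0^\infty f(r)\,r^{2N-5}\,dr .$$
*Under any probability density of the form $f(d_{\rm tr}(\cdot,s))$, the topology has the law of $T_N$. The same holds for a uniformly random tree metric with all distances in $[1,2]$.*

*Proof.* Translation by $s$ changes only external edges, so we may take $s=0$. In each cone, the volume of the ball of radius $r$ is proportional to $r^{2N-4}$. This gives the first two claims. Vectors with entries in $[1,2]$ satisfy the triangle inequality, and the representatives of a class $t$ with such entries form an interval of length $(1-d_{\rm tr}(t,0))_+$. This gives the third. ∎

### 2.2 Distributions on Topologies: The Yule–Harding Model

A *rooted Yule–Harding tree* is grown from one leaf by repeatedly splitting a uniformly chosen leaf, and is then labeled at random. A *ranked tree* is a rooted binary labeled tree with a total order of its internal vertices that is compatible with ancestry. We use three standard facts (see Aldous, 1996; Semple and Steel, 2003):

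- There are $H_K=K!(K-1)!/2^{K-1}$ ranked trees on $K$ leaves.
- A uniformly random ranked tree has a Yule–Harding topology.
- The restriction of a Yule–Harding tree to a given set of leaves is again Yule–Harding.

Let $\mathrm{YH}_k$ be the law on unrooted topologies with $k$ leaves obtained by forgetting the root.

**Example 3.** A BHV ball around a star tree meets all orthants in congruent sets, so its topology is uniform. The tropical unit ball in $\mathcal U_N$, with its own Lebesgue measure in the node heights, consists of one simplex of the same volume for each ranked tree. Its topology is therefore exactly Yule–Harding. This says nothing about $T_N$, since $\mathcal U_N$ has only half the dimension of $\mathcal P_N$.

The law $\mathrm{YH}_k$ will appear in the following form.

**Lemma 4.** *Choose a ranked tree on $M$ ordinary leaves and two marked leaves, uniformly among those whose root separates the marked leaves. For $3\le k\le M$, the unrooted topology on any $k$ given ordinary leaves has law $\mathrm{YH}_k$.*

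*Proof.* The number of such trees with $j$ ordinary leaves on the side of the first marked leaf is $\binom Mj^2H_{j+1}H_{M-j+1}$, which is proportional to $(j+1)(M-j+1)$. Thus the ordinary leaves choose sides by independent tosses of a coin with a $\mathrm{Beta}(2,2)$ bias. Given the sides, the two subtrees are independent Yule–Harding trees. The restriction to $k$ ordinary leaves is therefore obtained by splitting them with this coin and joining two independent, possibly empty, Yule–Harding trees.

There is only one unrooted shape on four leaves, so $\mathrm{YH}_n$ can be grown from the balanced rooted quartet. The sizes of its two sides then follow a Pólya urn started at $(2,2)$, whose proportions converge to $\mathrm{Beta}(2,2)$. Given their sizes, the sides are independent Yule–Harding trees. Restricting to $k$ leaves and letting $n\to\infty$ shows that $\mathrm{YH}_k$ is the law described above. ∎

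## 3 The Volume of the Tropical Ball

In this section, we root each tree at its midpoint and compute the volume of the two halves with generating functions. Sets of measure zero, such as ties between free coordinates, are ignored throughout.

### 3.1 Dated Trees

**Definition 5.** A *dated tree* is a rooted binary labeled tree, possibly a single leaf, with heights $y_i\ge0$ at its leaves and $x_v$ at its internal vertices. The internal heights increase toward the root, and
$$y_i+y_j\le 2x_{i\wedge j}\qquad(i\ne j),\tag{1}$$
where $i\wedge j$ is the most recent common ancestor. A leaf may be higher than its parent. The highest leaf is the *top leaf*, and its height is the *peak*. The tree is *grounded* if its lowest leaf, the *ground leaf*, has height $0$.

Let $\mathcal A(h,m)$ be the set of dated trees with internal heights at most $h$ and peak at most $m$, and put $\mathcal A_h=\mathcal A(h,h)$. To *cut at $m$* is to delete the internal vertices higher than $m$, leaving a forest of dated trees.

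We use two measures, each summed over all $n\ge1$ and all topologies on $[n]$:

- On dated trees, $\mu$ is $1/n!$ times Lebesgue measure in the $2n-1$ heights.
- On grounded trees, $\nu$ is $1/n!$ times Lebesgue measure in the $2n-2$ nonzero heights, summed over the choice of ground leaf.

As usual for labeled structures, unordered collections of $K$ trees from a class of mass $a$ have mass $a^K/K!$.

Every dated tree is an upward translate of a unique grounded tree. Hence, if $Z\ge0$ is a function of the tree and of $h$ that is unchanged when both are translated or scaled together, then
$$\int_{\mathcal A_h}Z\,d\nu=\frac d{dh}\int_{\mathcal A_h}Z\,d\mu .\tag{2}$$
By scaling, both sides are power series in $h$ with nonnegative coefficients.

**Lemma 6.** *The ball $B_N(2h)$ corresponds bijectively to the unordered pairs of grounded trees whose label sets partition $[N]$, whose internal heights are at most $h$, and whose peaks sum to at most $2h$. The topology is obtained by joining the two trees, and $\operatorname{vol}$ is Lebesgue measure in the $2N-4$ free heights.*

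*Proof.* Choose the representative with $\max w=2h$. It lies in the ball exactly when $w\ge0$. Add a large constant $M$ to each external edge, and let $o$ be the midpoint of a longest path. Almost surely $o$ is not a vertex. Put $x_v=h-d(o,v)$ and $y_i=h+M-d(o,i)$. Then $o$ has height $h$, each side of $o$ has lowest leaf height $0$, and
$$w_{ij}=2x_{i\wedge j}-y_i-y_j .\tag{3}$$
Thus $w\ge0$ amounts to (1) within each side together with the condition on the peaks. Conversely, joining any such pair at height $h$ gives, by (3), a point of the ball with midpoint $o$.

Within each side, the edge lengths are differences of heights and one height is fixed at zero. This change of variables has determinant $\pm1$. The remaining edge contains $o$, and its length is $\max w$ minus the heights of its endpoints. The claim about volume now follows from Definition 1. ∎

We call the two grounded trees the *sides*. By (3), $w$ is integral exactly when $2h$, all $y_i$, and all $2x_v$ are integers. So $2^{N-2}\operatorname{vol}$ is also the lattice volume customary in tropical geometry.

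Let $G_N(h)\subset B_N(2h)$ consist of the trees with no leaf above $h$. Its sides are arbitrary grounded trees in $\mathcal A_h$, with no constraint between their heights. To *fold* a tree whose top leaf has height $h+s>h$, move that leaf to $h-s$. Folding leaves other trees unchanged.

**Lemma 7.** *Folding is a measure-preserving injection of $B_N(2h)\setminus G_N(h)$ into $G_N(h)$, and likewise of $\mathcal A(h,2h)\setminus\mathcal A_h$ into $\mathcal A_h$ for the measure $\mu$.*

*Proof.* By (1), every other leaf has height at most $h-s$. The folded leaf therefore remains the top leaf, which gives injectivity. Lowering a leaf preserves (1), and reflecting one coordinate preserves Lebesgue measure. ∎

### 3.2 Generating Functions

For $0\le m\le2h$, let $\Phi(h,m)=\mu(\mathcal A(h,m))$, and let $\phi(h,m)$ be the corresponding density of the peak at $m$. Put
$$\psi(h)=\Phi(h,h)=\sum_{n\ge1}\psi_nh^{2n-1},\qquad \chi(h)=\phi(h,h).$$

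**Lemma 8.** *As identities in $[0,\infty]$, and also term by term in the number of leaves,*
$$\phi(h,m)=\exp\int_{m/2}^h\Phi\big(t,\min(m,2t-m)\big)\,dt,\tag{4}$$
$$\Phi(h,m)=\sum_{K\ge1}\psi(m)^K\Big(\frac{h-m}2\Big)^{K-1}\qquad(m\le h).\tag{5}$$

*Proof.* Consider the path from the top leaf, of height $m$, to the root. A subtree attached to this path at height $t$ must lie in $\mathcal A(t,\min(m,2t-m))$. There are no other constraints. Indeed, if $j$ lies in that subtree and $i$ lies in one attached lower down, then $y_i+y_j\le m+y_j\le2t$. Summing over the number of subtrees gives (4).

For (5), cut at $m$. This leaves $K$ trees from $\mathcal A_m$, which contribute $\psi(m)^K/K!$. Condition (1) holds automatically at vertices above $m$, so the upper part contributes $H_K(h-m)^{K-1}/(K-1)!$. ∎

**Example 9.** Equation (4) determines the $n$-leaf term of $\phi$ recursively, as a polynomial on each of the regions $m\le h$ and $m\ge h$. The two-leaf term is $hm-3m^2/4$ on the first region and $(2h-m)^2/4$ on the second. By translation, the peak of a side has an atom of mass one at $0$ and density $(\partial_h+\partial_m)\phi$. Integrating as in Lemma 6 gives
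$$v_3=\tfrac32,\qquad v_4=\tfrac54,\qquad v_5=\tfrac{179}{192},\qquad v_6=\tfrac{711}{1024}.$$
Topologies with three cherries contribute $135/1024$ to $v_6$. Their probability is thus $15/79$, compared with $1/7$ under the uniform law and $1/5$ under $\mathrm{YH}_6$. These values are not used below.

### 3.3 The Singularity

Let $\tau$ be the radius of convergence of $\psi$. Dropping (1) gives $0<\psi_n\le2^{1-n}$, so $\tau>0$. On $(0,\tau)$ define
$$b(h)=\frac2{\psi(h)},\qquad g(h)=h+b(h),\qquad \gamma(h)=-g'(h).$$
For $m\le h<\tau$ we have $\Phi(h,m)\le\psi(h)<\infty$. Summing and differentiating (5) therefore gives
$$\Phi(h,m)=\frac2{g(m)-h},\qquad \phi(h,m)=\frac{2\gamma(m)}{(g(m)-h)^2},\tag{6}$$
and shows that $g(m)\ge\tau$. In particular, $\tau<\infty$. From now on we write $\varepsilon=\tau-h$. We have $\gamma>0$ and
$$\psi\le\frac2\varepsilon,\qquad \chi=\frac{2\gamma}{b^2},\qquad \psi'=\frac{2(1+\gamma)}{b^2}=\frac{\psi^2}2+\chi .\tag{7}$$
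With $\Delta_h(u)=g(h-u)-g(h)\ge0$, equation (4) becomes a closed equation for $g$:
$$\log\frac{2\gamma(h)}{b(h)^2}=\int_0^h\frac{dx}{g(x)-(h+x)/2}=\int_0^h\frac{du}{b(h)+u/2+\Delta_h(u)} .\tag{8}$$

**Proposition 10.** *We have $\sqrt\pi\le\tau\le\pi/\sqrt2$. As $h\uparrow\tau$,*
$$\psi\sim\frac2\varepsilon,\qquad \psi'\sim\frac2{\varepsilon^2},\qquad \chi=o(\varepsilon^{-2}),\qquad \gamma\sim\frac1{4\log(1/\varepsilon)},\qquad g-\tau\sim\gamma\varepsilon .$$

*Proof.* We first show that $\psi$ blows up. By (4), the series $\log\chi$ is bounded coefficientwise by $I(h)=\int_0^h\psi$. Hence every partial sum $P$ of $\psi$ satisfies $P'\le P^2/2+e^{hP}$ for all $h\ge0$. If $\psi(\tau)$ were finite, this inequality would bound all partial sums uniformly a little beyond $\tau$, contradicting the definition of $\tau$. Thus $b\to0$ and $g\to\tau$.

Put $L=\log(1/b)$, so that $dL/dh=(1+\gamma)/b$ and $L\to\infty$. Differentiating the first integral in (8), and substituting $h-x=bv$, gives
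$$\frac{d\log\gamma}{dL}=-\frac{2\gamma+\theta}{1+\gamma},\qquad \theta=1-\frac12\int_0^{h/b}\frac{dv}{\big(1+v/2+\Delta_h(bv)/b\big)^2}\ \ge0 .\tag{9}$$
It follows that $\gamma$ decreases to $0$. Since $g(h)-\tau=\int_h^\tau\gamma$, we get $b\sim\varepsilon$, and (7) yields the first three estimates.

For fixed $v$ we have $\Delta_h(bv)/b\le v\gamma(h-bv)\to0$, so $\theta\to0$ by dominated convergence. By (9), $\varepsilon\gamma'/\gamma\to0$. This has three consequences:

- $b=o(\gamma)$;
- $\Delta_h(bv)/(b\gamma)\to v$ for fixed $v$;
- for some $h_0<\tau$, this last ratio is at most $v(1+2v)^{1/2}$ whenever $h-bv\ge h_0$.

In the formula for $\theta$, write $1=\frac12\int_0^\infty(1+v/2)^{-2}dv$. The range $h-bv<h_0$ contributes $O(b)$. Dominated convergence on the remaining range gives
$$\frac\theta\gamma\longrightarrow\int_0^\infty\frac{v\,dv}{(1+v/2)^3}=2 .$$
Now (9) shows that $d(1/\gamma)/dL\to4$. This proves the estimate for $\gamma$, and integrating it gives the estimate for $g-\tau$.

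Finally, $\chi\ge1$ implies $\psi\ge\sqrt2\tan(h/\sqrt2)$, so $\tau\le\pi/\sqrt2$. From $\chi\le e^I$ we get $(\psi^2e^{-I})'\le2\psi$, hence $\psi^2\le2Ie^I$. Since $I\to\infty$, it follows that $\tau\ge\int_0^\infty(2Ie^I)^{-1/2}dI=\sqrt\pi$. ∎

If $F$ is a power series with nonnegative coefficients that converges on $[0,\tau)$, then convexity gives
$$F'(h)\le 2\varepsilon^{-1}F(h+\varepsilon/2).\tag{10}$$

Call a tree in $\mathcal A_h$ with peak $r$ *blocked* if raising its top leaf to $2h-r$ violates (1). The next lemma shows that folding is almost surjective.

**Lemma 11.** *The blocked trees have $\nu$-measure $o(\varepsilon^{-2})$ as $h\uparrow\tau$.*

*Proof.* By Lemma 7, their $\mu$-measure is
$$\beta(h)=\int_0^h\big(\phi(h,r)-\phi(h,2h-r)\big)\,dr .$$
By (2) and (10), it suffices to show that $\beta=o(1/\varepsilon)$.

Write $a=g(r)-h$, $b=b(r)$, and $\gamma=\gamma(r)$. The function $\kappa(x)=(a+x)^{-1}-(b+x)^{-1}$ is nonnegative, nonincreasing, and at most $b/x^2$. Moreover, $\int_0^\infty\kappa(u/2)\,du=2\log(b/a)$. Equations (4) and (6) give
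$$\log\phi(h,2h-r)=\int_0^r\frac{du}{a+u/2+\Delta_r(u)},\qquad \phi(h,r)=\chi(r)\frac{b^2}{a^2}.$$
Together with (8), this yields
$$\log\frac{\phi(h,r)}{\phi(h,2h-r)}=\int_0^\infty\kappa(u/2)\,du-\int_0^r\kappa\big(u/2+\Delta_r(u)\big)\,du .\tag{11}$$

Fix $A>0$. For $r$ close to $\tau$, Proposition 10 gives $\Delta_r(u)\le2\gamma u$ on $[0,Ab]$. The second integral in (11) is then at least $(1+4\gamma)^{-1}\int_0^{Ab}\kappa(u/2)\,du$. Hence (11) is at most
$$8\gamma\log(b/a)+4/A .$$
Since $a\ge g(r)-\tau\sim\gamma b$, the first term tends to zero. As $A$ is arbitrary, $\phi(h,2h-r)/\phi(h,r)\to1$ when $r\uparrow\tau$, uniformly in $h\in[r,\tau)$.

For each $\delta>0$ there is therefore an $r_0<\tau$ such that $\beta(h)\le\Phi(h,r_0)+\delta\psi(h)$ for $h\ge r_0$. The first term is bounded by $2/(g(r_0)-\tau)$, so $\beta=o(1/\varepsilon)$. ∎

To pass to a fixed number of leaves, we need the individual coefficients of $\psi$.

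**Lemma 12.** *The numbers $\alpha_n=\tau^{2n}\psi_n/4$ converge to $1$.*

*Proof.* Put $q=(h/\tau)^2$. Proposition 10 gives $\sum\alpha_nq^n\sim1/(1-q)$. For nonnegative coefficients, the Hardy–Littlewood Tauberian theorem (Feller, 1971, XIII.5) then gives
$$\sum_{k\le n}\alpha_k\sim n .\tag{12}$$
Write $\chi=\sum_{n\ge0}\chi_nq^n$. Evaluating at $q=1-1/n$ shows that $\sum_{k\le n}\chi_k=o(n^2)$. Comparing coefficients in (7) gives
$$\big(n-\tfrac12\big)\alpha_n=\sum_{k=1}^{n-1}\alpha_k\alpha_{n-k}+\frac{\tau^2}8\chi_{n-1}.\tag{13}$$

For the lower bound, we use $xy\ge l(x+y)-l^2$ for $x,y\ge l$. With $l=\min(\frac12,\alpha_1,\dots,\alpha_{n-1})$, equations (12) and (13) give $\alpha_n\ge(\frac32-o(1))\,l$. So this minimum is eventually constant, and $l_*=\liminf\alpha_n$ is positive. Also $l_*\le1$ by (12). For any $0<l<l_*$, the same inequality applies to all but boundedly many terms of (13), and gives $l_*\ge2l-l^2$. Letting $l\uparrow l_*$ shows that $l_*=1$. Together with (12), this implies
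$$\sum_{k\le n}|\alpha_k-1|=o(n).$$

For the upper bound, let $A_n=\max_{k\le n}\alpha_k$. By the last display, the sum in (13) is at most $n+o(n)(1+A_{n-1})$. The coefficient of $q^k$ in $\log\chi$ is at most that in $I$, namely $2\alpha_k/k$. Differentiating $\chi=\exp(\log\chi)$ therefore gives $n\chi_n\le2A_n\sum_{k<n}\chi_k$, so $\chi_n=o(n)A_n$. Thus
$$\alpha_n\le1+o(1)(1+A_{n-1}).$$
This shows first that $(\alpha_n)$ is bounded, and then that $\limsup\alpha_n\le1$. ∎

### 3.4 Asymptotics of the Volume

By (2), the grounded trees in $\mathcal A_h$ with $n$ leaves have mass $4h^{-2}(2n-1)\alpha_nq^n$. Convolving two such sequences and applying Lemma 12 gives
$$\operatorname{vol}G_N(h)\sim\tfrac{16}3\,N^3N!\,h^{2N-4}\tau^{-2N}.\tag{14}$$

For $h<\tau$, let $\mu_h$ and $\nu_h$ be the restrictions of $\mu$ and $\nu$ to $\mathcal A_h$, divided by their masses $\psi(h)$ and $\psi'(h)$. The following lemma transfers estimates from $\nu_h$, under which the number of leaves is random, to the ball.

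**Lemma 13.** *Let $h=\tau-1/N$. Let $S_1,S_2$ be the sides either of a uniform element of $G_N(h)$ or of the fold of a uniform element of $B_N(2h)$. There is an absolute constant $C$ such that, for every $Z\ge0$ that does not depend on labels,*
$$\mathbb E\,[Z(S_1)+Z(S_2)]\le C\int Z\,d\nu_h .$$

*Proof.* Given one side, the possible other sides have mass at most $CN$ by Lemma 12. The integral of $Z(S_1)+Z(S_2)$ over $G_N(h)$ is thus at most $CN\cdot N!\,\psi'(h)\int Z\,d\nu_h$. Here $\psi'(h)\sim2N^2$, while $\operatorname{vol}G_N(h)\ge N^3N!/C$ by (14). This proves the first case. By Lemma 7, the second costs at most a further factor of $2$. ∎

**Theorem 14 (Volume).** *Let $\tau\in[\sqrt\pi,\pi/\sqrt2]$ be the blow-up time of $\psi$. As $N\to\infty$, the tropical unit ball in $\mathcal P_N$ centered at a star tree has volume*
$$v_N\sim\frac{512}3\,\frac{N^3\,N!}{(2\tau)^{2N}} .$$

*Proof.* The ratio $\operatorname{vol}B_N(2h)/\operatorname{vol}G_N(h)$ does not depend on $h$, so take $h=\tau-1/N$. Raising the top leaf of a tree in $G_N(h)$ from $r$ to $2h-r$ never violates a constraint between the two sides, because all other leaves have height at most $r$. So a tree with no blocked side lies in the image of $B_N(2h)\setminus G_N(h)$ under folding. By Lemmas 11 and 13, such trees fill a fraction $1-o(1)$ of $G_N(h)$. The ratio therefore tends to $2$. Now apply (14) with $h=1/2$. ∎

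## 4 The Shape of a Typical Tree

In this section, we show that condition (1) is asymptotically inactive near the midpoint, and deduce the Yule–Harding behavior.

### 4.1 Subtrees on a Fixed Number of Leaves

**Lemma 15.** *Let $0<m<h<\tau$ and $p=(h-m)\psi(m)/2$. Then*
$$\mu_h(\text{peak}\le m)=\frac{b(h)}{g(m)-h},\qquad \nu_h(\text{peak}\le m)=\frac{1+\gamma(m)}{1+\gamma(h)}\Big(\frac{b(h)}{g(m)-h}\Big)^2.\tag{15}$$
*Conditionally on this event, cutting at $m$ leaves $K$ subtrees, where $\mathbb P(K=k)$ equals $(1-p)p^{k-1}$ under $\mu_h$ and $k(1-p)^2p^{k-1}$ under $\nu_h$. Given $K$, the subtrees are independent with law $\mu_m$, except that under $\nu_h$ one has law $\nu_m$. They are joined by an independent uniform ranked tree.*

*If $m=\tau-\lambda\varepsilon$ with $\lambda>1$ fixed, then as $\varepsilon\to0$ both probabilities in (15) tend to $1$, and $p\to1-1/\lambda$.*

*Proof.* In the decomposition proving (5), the trees with $K$ subtrees have $\mu$-mass $\psi(m)p^{K-1}$. They have $\nu$-mass $K\psi'(m)p^{K-1}$, since exactly one subtree is grounded. Both measures factor as described. Summing over $K$ and using (6) and (7) gives (15). The limits follow from Proposition 10. ∎

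**Theorem 16 (Yule–Harding Limit).** *For every fixed $k\ge3$, the restriction of $T_N$ to the leaves $1,\dots,k$ converges in distribution to $\mathrm{YH}_k$ as $N\to\infty$.*

*Proof.* Fix $\lambda>1$, and put $h=\tau-1/N$ and $m=\tau-\lambda/N$. Take a uniform element of $B_N(2h)$ and cut it at $m$. Call the resulting forest $\mathcal F$, and let $n_j$ be the numbers of leaves in its trees. Folding does not change these numbers.

We first show that the trees of $\mathcal F$ are small. By Lemma 12, the number of leaves under $\mu_m$ or $\nu_m$ has second moment at most $CN^2/\lambda^2$. In Lemma 15, $K$ has mean at most $C\lambda$. Lemma 13 shows that the folded tree has peak at most $m$ with probability $1-o(1)$. It also bounds the expectation of $\sum_jn_j^2$ on this event by $CN^2/\lambda$. Hence
$$\limsup_{N\to\infty}\ \mathbb E\big[\max_jn_j/N\big]\le C\lambda^{-1/2},\tag{16}$$
with $C$ independent of $\lambda$. Labels are exchangeable. So, outside an event of probability at most $Ck^2\lambda^{-1/2}+o(1)$, the leaves $1,\dots,k$ lie in distinct trees of $\mathcal F$, none of which contains a ground leaf.

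Next, let $y_{(1)}\ge y_{(2)}$ be the two largest leaf heights before folding, and let $\Omega$ be the event $y_{(1)}+y_{(2)}\le2m$. The statement about the folded peak holds for every $\lambda$, so $N(h-y_{(2)})\to\infty$ in probability. Condition on everything except the value of $y_{(1)}$. This value is then uniform on an interval $[y_{(2)},y^*]$ with $y^*\le2h-y_{(2)}$. The conditional probability that $\Omega$ fails is therefore at most $(h-m)/(h-y_{(2)})$. Thus $\mathbb P(\Omega)\to1$.

The event $\Omega$ is determined by $\mathcal F$. On $\Omega$, condition (1) holds automatically at all vertices above $m$. By Lemma 6, the trees of $\mathcal F$ may then be joined by any ranked tree whose root, at height $h$, separates the two ground leaves. All these choices have equal volume, so the upper part is conditionally uniform among them. By Lemma 4, the total variation distance from $\mathrm{YH}_k$ is at most $Ck^2\lambda^{-1/2}+o(1)$. Let $N\to\infty$, and then $\lambda\to\infty$. ∎

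### 4.2 Path Lengths

Theorem 16 concerns only the branchings closest to the midpoint. Path lengths depend on all scales of the tree. For a leaf $i$ of a dated tree, let $D_i$ be the number of its internal ancestors. For a tree in the ball, we count ancestors within the side of $i$.

**Lemma 17.** *For fixed $z>0$ and $0<\delta<1$, a uniform tree in the ball satisfies*
$$\mathbb E\sum_{i=1}^Nz^{D_i}=O\big(N^{2z-1+\delta}\big).$$

*Proof.* Let $\Pi(h)=\int_{\mathcal A_h}\sum_iz^{D_i}\,d\mu$, which we view as a weighted mass of trees with a marked leaf. A subtree attached at height $t$ to the path of the marked leaf lies in $\mathcal A(t,2t)$, whose mass is at most $2\psi(t)$ by Lemma 7. Hence $\Pi(h)\le he^{2zI(h)}<\infty$ for $h<\tau$.

The derivative $\Pi'(h)$ is the weighted density of trees whose highest vertex has height $h$. If that vertex is internal, it is the root, and the contribution is $z\psi\Pi$. If it is a leaf, decompose along its path as in Lemma 8. The marked leaf is then either the top leaf or in a subtree attached at some height $t$. With $J(t)=\int_t^h\Phi(x,2x-h)\,dx$, we obtain
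$$\Pi'(h)\le z\psi(h)\Pi(h)+e^{zJ(h/2)}+z\int_{h/2}^h\phi(t,h)\,\Pi(t)\,e^{zJ(t)}\,dt .$$
By (4), $\phi(t,h)\le\chi(t)$. By (7), $e^{J(t)}\le((\tau-t)/\varepsilon)^2$ and $\psi(h)\le2/\varepsilon$. So $Q(h)=\varepsilon^{2z}\Pi(h)$ satisfies
$$Q'(h)\le\tau^{2z}+z\int_0^h\chi(t)Q(t)\,dt .$$

For $t$ close to $\tau$ we have $z\chi(t)\le\frac\delta2(\tau-t)^{-2}$. Put $Q^*=\max_{t\le h}(\tau-t)^\delta Q(t)$. Integrating twice gives $Q(t)\le C+\frac12Q^*(\tau-t)^{-\delta}$ for $t\le h$, with $C$ independent of $h$. Hence $Q^*$ is bounded and $\Pi=O(\varepsilon^{-2z-\delta})$. By (2) and (10),
$$\int\sum_iz^{D_i}\,d\nu_h=\frac{\Pi'(h)}{\psi'(h)}=O\big(\varepsilon^{1-2z-\delta}\big).$$
Lemma 13 completes the proof. ∎

Let $c_*=4.311\ldots$ be the solution greater than $2$ of $c\log(2e/c)=1$. This is the height constant of Yule–Harding trees (Devroye, 1986). For the lower bound below, we adapt Devroye's method of embedding a Galton–Watson process.

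**Theorem 18 (Path Lengths).** *Let $\operatorname{dist}$ count edges in $T_N$. As $N\to\infty$, in probability,*
$$\frac{\operatorname{dist}(1,2)}{\log N}\longrightarrow4,\qquad \frac{\max_{i,j}\operatorname{dist}(i,j)}{\log N}\longrightarrow2c_* .$$

*Proof.* By exchangeability and Lemma 17, $\mathbb Ez^{D_1}=O(N^{2z-2+\delta})$. Apply Markov's inequality with $z=c/2$. It bounds $\mathbb P(D_1\ge c\log N)$ for $c>2$, and $\mathbb P(D_1\le c\log N)$ for $0<c<2$, by
$$O\big(N^{c\log(2e/c)-2+\delta}\big).$$
Thus $D_1/\log N\to2$ in probability. A union bound gives $\max_iD_i\le c\log N$ with probability $1-o(1)$ for every $c>c_*$.

We always have $\operatorname{dist}(i,j)\le D_i+D_j+1$, with equality for leaves on opposite sides. If $1$ and $2$ lie in different trees of the forest $\mathcal F$ above, then $\operatorname{dist}(1,2)\ge D_1+D_2-2|\mathcal F|$. For fixed $\lambda$, the number of trees $|\mathcal F|$ is bounded in probability by Lemmas 13 and 15. Letting $\lambda\to\infty$ in (16) proves the first limit. It remains to show that each side has a leaf with $D_i\ge(c_*-o(1))\log N$.

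Fix $2<c<c_*$ and write $\lambda=e^t$. Under $\mu_h$, the upper tree in Lemma 15 converges in law to a Yule–Harding tree whose number of leaves is geometric with mean $e^t$. This is the rate-one Yule process at time $t$. Its expected number of leaves with $j$ internal ancestors is $e^{-t}(2t)^j/j!$. For $j=\lceil ct\rceil$, this equals
$$\exp\big(t\,[c\log(2e/c)-1]+o(t)\big).$$
Fix $t$ large enough that this expectation exceeds $1$.

Define the *offspring* of a $\mu_h$-tree to be the subtrees in Lemma 15 with at least $ct$ ancestors in the upper tree. If the peak exceeds $m$, there are no offspring. By convergence in law and truncation, there is an $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, the number of offspring stochastically dominates one fixed distribution of mean greater than $1$. Given their number, the offspring are independent with law $\mu_m$. We may therefore repeat the construction for $\lfloor\log(\varepsilon_0/\varepsilon)/t\rfloor$ generations. A supercritical Galton–Watson process survives with positive probability, so for some $\rho>0$ and all small $\varepsilon$,
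$$\mu_h\big(\max_iD_i\ge c\log(1/\varepsilon)-C\big)\ge\rho .$$

Now apply Lemma 15 to $\nu_h$ with a separate large parameter $\lambda'$. This produces $K-1$ independent trees to which the last bound applies, and the limiting variable $K$ tends to infinity in probability with $\lambda'$. Consequently $\nu_h(\max_iD_i<c'\log(1/\varepsilon))\to0$ for every $c'<c$. Lemma 13 transfers this to both sides of the tree. ∎

### 4.3 Comparisons Between Tree Spaces

In view of Example 3, one might try to explain these theorems by concentration of the ball near $\mathcal U_N$. No such concentration occurs.

**Proposition 19.** *If $t$ is uniform in $B_N(1)$, then*
$$d_{\rm tr}(t,\mathcal U_N)\ge\tfrac12-O_{\mathbb P}\Big(\frac{\log N}N\Big).$$

*Proof.* Work in $B_N(2h)$ with $h=\tau-1/N$. By (15) and Proposition 10, for each $x>0$,
$$\nu_h\Big(\text{peak}\le\tau-\frac{x\log N}N\Big)\longrightarrow\Big(1+\frac x4\Big)^{-2}.\tag{17}$$
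By Lemma 13, the top leaf $k$ therefore has $y_k=h+O_{\mathbb P}(\log N/N)$.

Let $i,j$ be the ground leaves. Then $w_{ij}=2h$, while $w_{ik},w_{jk}\le2h-y_k$. For any ultrametric $u$ we may assume $u_{ij}\le u_{ik}$, after exchanging $i$ and $j$ if necessary. Hence
$$d_{\rm tr}(w,u)\ge(w_{ij}-u_{ij})-(w_{ik}-u_{ik})\ge y_k .$$
Dividing by $2h$ gives the claim. ∎

Equation (17) also shows the margin by which Theorem 16 holds. The main branchings occur within order $1/N$ of the midpoint, whereas the nearest leaf height differs from $h$ by order $(\log N)/N$. Only this logarithmic factor keeps the leaves from constraining those branchings.

Table 1 summarizes the three settings.

| | BHV ball | Tropical ball in $\mathcal U_N$ | Tropical ball in $\mathcal P_N$ |
|---|---|---|---|
| Topology on $k$ fixed leaves | Uniform | Yule–Harding | Yule–Harding as $N\to\infty$ |
| Edges between two given leaves | Order $\sqrt N$ | $\sim4\log N$ | $\sim4\log N$ |
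| Edges on a longest path | Order $\sqrt N$ | $\sim2c_*\log N$ | $\sim2c_*\log N$ |
| Probability of three cherries, $N=6$ | $1/7$ | $1/5$ | $15/79$ |

*Table 1: Unrooted topologies of uniformly random trees in balls centered at the star tree.*

## 5 Discussion

We have determined the asymptotic volume of the tropical ball around a star tree and shown that its typical tree has Yule–Harding finite samples and Yule–Harding path lengths in the limit.

### Biological and Statistical Implications

Choosing a metric on tree space also amounts to choosing a prior on tree shapes. By Proposition 2, uniform, Laplace, and Gaussian densities in the tropical distance to a star tree all induce the same law on topologies. For large $N$, that law has the Yule–Harding features established above, while the corresponding BHV densities give uniform topologies. The normalizing constants of these tropical densities are determined by $v_N$. For instance, that of $e^{-d_{\rm tr}/\sigma}$ is $(2N-4)!\,v_N\sigma^{2N-4}$. The small parameter in our proofs is of order $1/\log N$, so for moderate $N$ the exact recursion of Example 9 should be used in place of Theorem 14.

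The results also show that Yule–Harding shapes can arise without a birth process or a molecular clock. It is enough to choose a tree metric uniformly, subject to all distances lying between $1$ and $2$.

### Future Work

Our theorems do not assert that the whole tree $T_N$ is close to $\mathrm{YH}_N$ in total variation. We do not know how fast $k$ may grow in Theorem 16, nor the limiting frequency of small subtrees such as cherries. It would also be interesting to treat balls around resolved trees, and other reference measures such as the Hausdorff measure of $d_{\rm tr}$.
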